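# Convex combinations of hypertrees are optimal upper bounds on the log partition function

Claude

*Autonomous unpublished manuscript*

### Abstract

For a pairwise Markov random field with $m$ states per node, a convex combination of hypertrees of width $k$ bounds the log partition function by a convex program with about $m^{k+1}$ terms. We prove that, in the worst case over the potentials, this construction cannot be improved on any graph. For every graph and every approximation ratio, let $k$ be the least width at which hypertrees guarantee that ratio. Then, as $m$ grows, *every* program that attains the ratio using linear, entropic or other low-dimensional convex constraints has size $m^{k+1}$, up to logarithmic factors. Semidefinite constraints can reduce this exponent by a factor of at most three. For graphs of bounded degree, optimality holds up to constants as soon as $m$ is polynomial in $k$, however large the graph. No complexity assumption is used. The main tool is a comparison between general convex programs and local pseudomarginals that has the sharp exponent and does not depend on the number of nodes.

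## 1 Introduction

Wainwright, Jaakkola and Willsky [1] obtained upper bounds on the log partition function by writing a model as a convex combination of trees. They also proposed hypertrees of increasing width as a way to buy accuracy with computation. Other convex upper bounds have followed, based on conditional entropies [2], fractional covers [3] and log-determinants [4]. These developments leave a basic question open: can a different convex program deliver the accuracy of wide hypertrees at a lower price? Such a program might use auxiliary variables with no probabilistic meaning, and constants tuned to the graph.

We answer this question for worst-case accuracy. Let $\kappa_k(G)$ be the largest number such that some random subgraph of treewidth at most $k$ contains each edge of $G$ with probability at least $\kappa_k(G)$. Hypertrees of width $k$ give approximation ratio $1/\kappa_k(G)$ with size of order $m^{k+1}$. We show that any smaller ratio requires size $m^{k+2-o(1)}$, which is the price of the next level of the hierarchy. Thus the optimal trade-off between size and accuracy is a staircase, and its steps are the hypertree bounds.

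The ratio $1/\kappa_1(G)$ for trees is due to Cosson and Shah [5], who left its tightness open. For the MAP problem, Romero, Wrochna and Živný [6] gave approximation schemes on graph classes where $\kappa_k\to1$ uniformly, and asked whether this condition is necessary. We show that it is necessary for convex programs. For exact inference, there are lower bounds in terms of treewidth under complexity assumptions [7, 8], for linear programs with binary variables [9], and for monotone arithmetic circuits [10].

The closest earlier results are the lifting theorems of Chan et al. [11], Kothari et al. [12], and Lee et al. [13]. They compare general linear or semidefinite programs with the standard hierarchies. They lose a constant factor in the exponent, and their gadgets grow with the number of variables. For low-dimensional convex constraints, we remove both losses. Gadgets independent of the number of variables were previously known for deterministic communication [14]. Other borrowed ideas are credited where they appear.

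Section 2 defines convex bounds and recalls the hypertree construction. Section 3 states the comparison result and derives optimality from it, first for a fixed graph and then for large sparse graphs. Section 4 proves the comparison result, and Section 5 treats semidefinite constraints. Section 6 concludes.

## 2 Notation and set-up

Let $G=(V,E)$ have $N$ nodes and at least one edge, and let each variable take $m\ge2$ values. We use the overcomplete representation

$$\theta(x)=\sum_{s\in V}\theta_s(x_s)+\sum_{(s,t)\in E}\theta_{st}(x_s,x_t),\qquad \Phi(\theta)=\log\sum_x e^{\theta(x)},$$

so that $\dim\theta=Nm+|E|m^2$. Adding constants to the potentials does not change the distribution, and as in [5] we take $\theta\ge0$. Clearly

$$\max_x\theta(x)\le\Phi(\theta)\le\max_x\theta(x)+N\log m. \tag{1}$$

*Pseudomarginals of order $\ell$* are distributions $T_S$ on the configurations of each set $S$ of at most $\ell$ nodes, consistent under marginalization. For $\ell\ge2$ they define an average energy $\langle\theta,T\rangle$.

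### 2.1 Convex bounds and their size

Fix an integer $b\ge3$. All constants below may depend on it.

**Definition 1.** A *convex bound* for $(G,m)$ is a function

$$B(\theta)=\sup\{\langle\theta,T\rangle+H \;:\; v=(T,H,\xi)\in\mathcal A,\ \ A_jv\in K_j \text{ for } j=1,\dots,J\}$$

such that $B(\theta)\ge\Phi(\theta)$ for all $\theta\ge0$. Here $T\in\mathbb R^{\dim\theta}$, $H$ is a scalar, and $\xi$ is any finite vector of auxiliary variables. The set $\mathcal A$ is an affine subspace, the maps $A_j$ are affine, and the $K_j\subseteq\mathbb R^b$ are arbitrary convex sets. The *size* of $B$ is $R=J+\dim\theta$. It has *ratio* $\alpha$ if $B(\theta)\le\alpha\Phi(\theta)$ for all $\theta\ge0$.

The data may depend on $G$ and $m$ in any way, but not on $\theta$. A linear inequality costs one constraint. So does a term $-a\log(a/a')$ in the objective, since its hypograph is a convex subset of $\mathbb R^3$. The definition therefore covers every bound whose entropy approximation is a non-negative combination of conditional entropies, over any polyhedral constraint set.

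### 2.2 Convex combinations of hypertrees

Let $\mathfrak T_k$ be the set of spanning subgraphs of $G$ of treewidth at most $k$, which we call hypertrees of width $k$. A distribution $\mu$ on $\mathfrak T_k$ has edge appearance probabilities $\mu_e$. By the minimax theorem,

$$\kappa_k(G)\triangleq\max_\mu\min_{e\in E}\mu_e=\min_w\max_{\mathcal T\in\mathfrak T_k}w(\mathcal T), \tag{2}$$

where $w$ ranges over non-negative edge weights of total one. For $k=1$, the ratio in the next lemma is that of [5].

**Lemma 1.** *For each $k\ge1$, a convex combination of hypertrees of width $k$ gives a convex bound of size $O(N|E|m^{k+1})$ and ratio $1/\kappa_k(G)$.*

*Proof.* Write $\kappa=\kappa_k(G)$. By Carathéodory's theorem, some optimal $\mu$ is supported on at most $|E|+1$ hypertrees. For each such $\mathcal T$, take a rooted junction tree with at most $N$ bags of size at most $k+1$. Introduce consistent bag marginals that agree with $T$ on the nodes and edges of $\mathcal T$. They define a distribution $p_{\mathcal T}$ whose entropy is a sum of conditional entropies, one per bag. Maximize

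$$\langle\theta,T\rangle+\mathbb E_\mu H(p_{\mathcal T}).$$

This program has the stated size. At the true marginals, each $H(p_{\mathcal T})$ is at least the true entropy, so the maximum is at least $\Phi(\theta)$.

Now let $\theta(\mathcal T)$ have node potentials $\theta_s$, and potentials $\theta_e/\mu_e$ on the edges of $\mathcal T$. The objective equals

$$\mathbb E_\mu[\langle\theta(\mathcal T),T\rangle+H(p_{\mathcal T})]\le\mathbb E_\mu\Phi(\theta(\mathcal T))\le\Phi(\theta/\kappa)\le\Phi(\theta)/\kappa.\qquad\square$$

**Example 1.** For a cycle on four nodes, $\kappa_1=3/4$ and $\kappa_2=1$. For the complete graph and $k<N$, symmetry gives $\kappa_k=\big(kN-\binom{k+1}2\big)/\binom N2$.

## 3 Optimality of the hypertree bounds

Our lower bounds start from a model with few states and duplicate those states. Let $\vartheta\ge0$ be a model on $G$ whose state space $\Sigma$ is a vector space over $\mathbb F_2$ with $q\ge2$ elements. Put $n=\lfloor m/q\rfloor$, and identify $nq$ of the $m$ states with pairs $(a,u)\in[n]\times\Sigma$. Leftover states are treated as copies of one fixed pair.

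A *table* $y$ specifies $y_s(a)\in\Sigma$ for every $s\in V$ and $a\in[n]$. It defines a pairwise model on $G$ with $m$ states:

$$\vartheta^y(x)=\vartheta(z),\qquad\text{where } x_s=(a_s,u_s),\quad z_s=u_s+y_s(a_s). \tag{3}$$

**Proposition 1 (Comparison with pseudomarginals).** *There is a constant $C_0\ge2$ with the following property. Let $T$ be pseudomarginals of order $\ell\ge2$ on $\Sigma$ with $\langle\vartheta,T\rangle=1$, and let $0<\varepsilon<1$. Suppose that a convex bound of size $R$ satisfies, for some $t>0$,*

$$B(t\vartheta^y)\le(1-\varepsilon)t\qquad\text{for all tables } y. \tag{4}$$

*Then:*

*(a) $R\ge m^{\ell+1}/(\log m)^{C_0\ell}$ once $m$ exceeds a threshold depending only on $\ell,q,\varepsilon$;*

*(b) $R\ge m^{\ell/4}$ whenever $m\ge(\ell q/\varepsilon)^{C_0}$.*

The proof is in Section 4. To apply the proposition, suppose that $\max_z\vartheta(z)\le\kappa$ and that $B$ has ratio $\alpha<1/\kappa$. By (1), condition (4) then holds with

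$$\varepsilon=(1-\alpha\kappa)/2,\qquad t=\alpha N(\log m)/\varepsilon. \tag{5}$$

It remains to construct models on the given graph for which $\kappa$ is small.

### 3.1 A fixed graph

**Theorem 1 (Optimal size for every ratio).** *Fix a graph $G$ and a ratio $\alpha\ge1$. Let $k\ge1$ be the least integer with $\kappa_k(G)\ge1/\alpha$. For all sufficiently large $m$, the smallest size $R$ of a convex bound with ratio $\alpha$ satisfies*

$$\frac{m^{k+1}}{(\log m)^{C_0k}}\;\le\;R\;\le\;O(N|E|\,m^{k+1}).$$

*The upper estimate is attained by a convex combination of hypertrees of width $k$.*

**Remarks:** (1) Taking $\alpha=1$ shows that the junction tree gives a smallest exact convex formula for $\Phi$, up to logarithmic factors.

(2) A class of graphs admits convex bounds of size polynomial in $N$ and $m$, for every ratio $\alpha>1$, if and only if $\inf_G\kappa_k(G)\to1$ as $k\to\infty$.

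(3) By (5), the hard models need only potentials of magnitude $O(\log m)$.

(4) With a larger $t$, the proof needs only that $B(\theta)\le\alpha\max_x\theta(x)$ up to an additive constant. It therefore applies to MAP relaxations, after adding $N\log m$ to their value. In particular, if $G$ has treewidth $k\ge2$, any linear extended formulation of its marginal polytope has at least $m^{k+1-o(1)}$ inequalities.

The following lemma superimposes one parity contradiction for each subgraph of large treewidth. The use of a single contradiction of this kind goes back to Atserias, Bulatov and Dalmau [15].

**Lemma 2.** *For every $G$ and $\ell\ge2$, there are a state space $\Sigma$, a constraint on each edge, and pseudomarginals $T$ of order $\ell$ such that:*

*(a) each edge constraint holds with probability one under $T$;*

*(b) the edges satisfied by any one configuration form a graph of treewidth at most $\ell-1$;*

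*(c) each $T_S$ is uniform on an affine subspace of $\Sigma^S$.*

*Proof.* First consider one connected subgraph $G'$ of treewidth at least $\ell$. Assign parities to its nodes with odd total. A state of node $s$ is a labeling of its incident edges in $G'$ by bits whose sum is the parity of $s$. The constraint on an edge requires its two endpoints to give it the same bit. Summing over the nodes shows that these constraints cannot all hold.

By the theorem of Seymour and Thomas [16], $G'$ has a haven of order $\ell+1$. This assigns to each set $S$ of at most $\ell$ nodes a component $C(S)$ of $G'-S$, with $C(S')\subseteq C(S)$ whenever $S\subseteq S'$.

Choose $v\in C(S)$, and label the edges of $G'$ uniformly at random, subject to the parity being wrong at $v$ and correct elsewhere. Such labelings exist because $G'$ is connected. Let $T_S$ be the law of the resulting states on $S$.

This law does not depend on $v$. Indeed, flipping the bits along a path inside $C(S)$ moves the wrong parity and changes no edge incident to $S$. For $S\subseteq S'$ we may therefore use the same $v\in C(S')$ for both sets, which proves consistency. Properties (a) and (c) hold by construction.

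Now take the independent product of this construction over all connected subgraphs of treewidth at least $\ell$. An edge is satisfied if it is satisfied in every factor containing it. Identify each affine state space with a vector space, and pad with independent uniform bits to obtain a common $\Sigma$. If the satisfied edges had treewidth at least $\ell$, one of their components would be a subgraph $G'$ with all its constraints satisfied, which is impossible. $\square$

*Proof of Theorem 1:* The upper estimate is Lemma 1. If $k=1$, the lower estimate follows from $R\ge\dim\theta$.

If $k\ge2$, then $\alpha\kappa_{k-1}(G)<1$. Let $w$ attain the minimum in (2) for width $k-1$, and apply Lemma 2 with $\ell=k$. Let $\vartheta_e$ be $w_e$ times the indicator of the constraint on $e$, with zero node potentials. Then $\langle\vartheta,T\rangle=1$ and $\max_z\vartheta(z)\le\kappa_{k-1}(G)$. The claim follows from (5) and Proposition 1(a). $\square$

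**Example 2.** On the four-cycle, spanning trees give ratio $4/3$ with size $O(m^2)$. Any smaller ratio costs $m^{3-o(1)}$, the price of the exact junction tree formula. On $K_9$, the best ratios available at sizes of order $m^2$, $m^3$ and $m^4$ are $9/2$, $12/5$ and $12/7$. Intermediate exponents give no improvement.

### 3.2 Large sparse graphs

The number of states in Lemma 2 grows very quickly with the graph. For bounded degree, we can remove this dependence at the cost of constant factors.

**Theorem 2 (Optimality uniformly in the graph).** *For every $\Delta$ and $0<\epsilon<1$ there is a constant $C$ such that the following holds. Suppose that $G$ has maximum degree at most $\Delta$, that $\kappa_k(G)\le1-\epsilon$, and that $m\ge Ck^{C_0}$. Then every convex bound with ratio $1+\epsilon/32$ has size at least $m^{k/C}$.*

**Remark:** Consider bounded-degree expanders. A subgraph of treewidth $k$ has a balanced separator of at most $k+1$ nodes, so there is an $\epsilon>0$ with $\kappa_k\le1-\epsilon$ for all $k\le\epsilon N$. Some fixed ratio above one therefore requires size superpolynomial in $N$ with only $(\log N)^{O(1)}$ states. With $N^{O(1)}$ states it requires size $m^{\Omega(N)}$.

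*Proof of Theorem 2:* We find an expanding subgraph and place a slightly overdetermined linear system on it.

*Step 1: an expanding subgraph.* Let $w$ attain the minimum in (2), and discard edges of weight zero. We first separate the weights by scale, as in [17]. Put $\Lambda=8\Delta/\epsilon$ and $L=\lceil4/\epsilon\rceil$, and sort the edges into bands $\Lambda^i\le w_e<\Lambda^{i+1}$. Delete the lightest residue class of bands modulo $L$, losing weight at most $\epsilon/4$.

The remaining bands form runs of consecutive indices. Delete every edge adjacent to an edge in a higher run. This loses at most $2\Delta/\Lambda=\epsilon/4$. Within each remaining component, weights differ by a factor of at most $W=\Lambda^L$.

Next, repeatedly remove any nonempty set of at most $k+1$ nodes whose boundary weight is at most $\epsilon/4$ times its internal weight. If this exhausted the nodes, the internal edges would form a member of $\mathfrak T_k$ of weight at least $1-3\epsilon/4$, contrary to the choice of $w$. Let $G'$ be a component of what remains. It contains an edge, since isolated nodes are removed.

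Rescale its weights into $[1,W]$, and put $w_s=\frac12\sum_{e\ni s}w_e$ and $\gamma=\epsilon/8$. Every connected set $F$ of at most $k$ edges of $G'$ satisfies

$$\sum_{s\in V(F)}w_s\ge(1+\gamma)\,w(F). \tag{6}$$

*Step 2: a linear system.* Choose $A$ so that $2^{5-A\gamma/4}\le1/(24\Delta^2)$. Give node $s$ a vector $z_s$ of $\lfloor A(1-\gamma/2)w_s\rfloor$ bits. On each edge $e=(s,t)$ of $G'$, impose $\lceil Aw_e\rceil$ equations over $\mathbb F_2$:

$$M_{e,s}z_s+M_{e,t}z_t=c_e.$$

For a vector of multipliers $\lambda=(\lambda_e)$, put $(\partial\lambda)_s=\sum_{e\ni s}M_{e,s}^{\top}\lambda_e$. Write $|\lambda|$ and $|\partial\lambda|$ for the numbers of edges and nodes in their supports.

Choose the matrices independently and uniformly. Call a nonempty connected set $F$ of at most $k$ edges *bad* if, for some $\lambda$ with support $F$, the support of $\partial\lambda$ has weight below $\gamma w(F)/8$. By (6), $\partial\lambda$ then vanishes on a subset of $V(F)$ that carries at least

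$$A(1-\gamma/2)(1+7\gamma/8)w(F)-2|F|\;\ge\;A(1+\gamma/4)w(F)-2|F|$$

bits. For fixed $\lambda$, these bits are independent and uniform. There are at most $2^{Aw(F)+|F|}$ choices of $\lambda$ and $2^{2|F|}$ choices of the subset. Hence $F$ is bad with probability at most $(24\Delta^2)^{-|F|}$.

This event depends only on the matrices of the edges in $F$. At most $(2\Delta)^{2j}$ connected sets of $j$ edges contain a given edge. With $x_F=(4\Delta)^{-2|F|}$, we therefore have $\sum_{F'\ni e}x_{F'}\le1/3$ and

$$x_F\prod_{F'\cap F\ne\emptyset}(1-x_{F'})\ge x_F(2/3)^{|F|}=(24\Delta^2)^{-|F|}.$$

By the Lovász local lemma, we can fix the matrices so that no set is bad. Summing over the components of the support of $\lambda$ gives

$$|\partial\lambda|\ge c|\lambda|\quad\text{whenever }|\lambda|\le k,\qquad c\triangleq\gamma/(4\Delta W). \tag{7}$$

Now choose the vectors $c_e$ uniformly. The probability that some $z$ satisfies edges of total weight at least $(1-\gamma/4)w(G')$ is at most

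$$2^{A(1-\gamma/2)w(G')}\cdot2^{w(G')}\cdot2^{-A(1-\gamma/4)w(G')}<1.$$

Fix vectors for which no such $z$ exists. Pad the state spaces of all nodes of $G$ to a common $\Sigma$, whose size is bounded in terms of $\Delta$ and $\epsilon$. Let $\vartheta(z)$ be the fraction of $w(G')$ satisfied by $z$. Then $\max_z\vartheta(z)\le1-\epsilon/32$.

*Step 3: pseudomarginals.* We use the standard construction for expanding parity systems [18, 19]. Put $\ell=\lfloor ck/2\rfloor$. If $\ell<2$, the theorem follows from $R\ge m^2$ by taking $C$ large, so assume $\ell\ge2$.

For $|S|\le\ell$, let $\Lambda_S$ consist of all $\lambda$ with $|\lambda|\le k$ and $\partial\lambda$ supported in $S$. By (7), its members have $|\lambda|\le k/2$. Hence $\Lambda_S$ is a subspace, and $\partial$ is injective on it. Let $T_S$ be uniform on the nonempty set

$$\Big\{z_S:\ \langle\partial\lambda,z\rangle=\sum_e\langle\lambda_e,c_e\rangle\ \text{ for all }\lambda\in\Lambda_S\Big\}.$$

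Its Fourier coefficient at a frequency $\omega$ supported in $S$ is $(-1)^{\sum_e\langle\lambda_e,c_e\rangle}$ if $\omega=\partial\lambda$ for some $|\lambda|\le k$, and zero otherwise. This description does not involve $S$, so the family is consistent. Multipliers supported on one edge show that each edge constraint holds, whence $\langle\vartheta,T\rangle=1$.

Since $(1+\epsilon/32)(1-\epsilon/32)<1$, equation (5) and Proposition 1(b) complete the proof. $\square$

## 4 Comparison with pseudomarginals

To prove Proposition 1, we use (4) to split a certain matrix into non-negative pieces of low rank. We then exhibit a linear functional that is negative on the whole matrix and almost non-negative on each piece.

Put $\eta=\varepsilon/6$, $\rho=b+2$ and $p=(\ell+2)\log m$. We may assume that $R\le m^{\ell+1}$ and $m\ge\max(q,3/\eta)$. From now on, $x$ ranges over $([n]\times\Sigma)^V$, and $z=z(x,y)$ is given by (3). Expectations and norms refer to uniform distributions unless indicated otherwise.

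### 4.1 Decomposing the slack

The first step is a version of the factorization argument of Yannakakis [20].

**Lemma 3.** *The matrix $M(x,y)=1-4\eta-\vartheta(z)$ is a sum of at most $3R$ matrices of rank at most $\rho$ with entries in $[e^{-p},1]$.*

*Proof.* Let $\Theta=[0,t']^{\dim\theta}$ contain all the vectors $t\vartheta^y$. For each $x$, we have $B(\theta)\ge\theta(x)$ on $\Theta$. Since $\Theta$ is compact, the minimax theorem gives a feasible point $v_x=(T_x,H_x,\xi_x)$ with

$$\langle\theta,T_x\rangle+H_x-\theta(x)+t\eta\ge0\qquad\text{for all }\theta\in\Theta. \tag{8}$$

An affine function that is non-negative on $\Theta$ is a non-negative combination of the functions $1$, $\theta_i$ and $t'-\theta_i$. At $\theta=t\vartheta^y$, the left side of (8) is thus a sum of $2\dim\theta+1$ non-negative matrices of rank at most one.

Shrink each $K_j$ to the polytope $\operatorname{conv}\{A_jv_x\}_x$. Inequality (4) still holds over the smaller feasible set. By Farkas' lemma,

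$$(1-6\eta)t-\langle t\vartheta^y,T_x\rangle-H_x=c_y+\sum_{j=1}^J\lambda_{j,y}(A_jv_x), \tag{9}$$

where $c_y\ge0$, and $\lambda_{j,y}$ is affine and non-negative on the $j$th polytope. Each term is a non-negative matrix of rank at most $b+1$.

Add the left side of (8) to (9) and divide by $t$. This writes $1-5\eta-\vartheta(z)$ as a sum of $R'\le3R$ such matrices. Finally, add $\eta/R'\ge e^{-p}$ to every entry of each. Their sum is now $M\le1$. $\square$

### 4.2 A test functional

For $\omega\in\Sigma^V$, let $\chi_\omega(z)=(-1)^{\langle\omega,z\rangle}$, and let $|\omega|$ be the number of nodes in its support. For $|\omega|\le\ell$, let $\widehat T(\omega)\in[-1,1]$ be the mean of $\chi_\omega$ under $T$. Define

$$D(z)=\sum_{|\omega|\le\ell}\widehat T(\omega)\chi_\omega(z),\qquad \mathcal L(M')=\mathbb E_{x,y}[D(z)M'(x,y)].$$

The variable $z$ is uniform, and $D$ reproduces the expectations under $T$ of functions of at most $\ell$ nodes. Therefore

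$$\mathcal L(M)=1-4\eta-\langle\vartheta,T\rangle=-4\eta. \tag{10}$$

We use the hypercontractive inequality [21, Theorem 10.21]: a function $g$ of degree at most $j$ in independent uniform $\Sigma$-valued variables satisfies

$$\|g\|_p\le(pq)^{j/2}\|g\|_2\qquad(p\ge2). \tag{11}$$

Call a distribution $P$ *flat* if its density with respect to the uniform distribution is at most $e^p$. In that case,

$$(\mathbb E_P|g|^r)^{1/r}\le e\|g\|_p\qquad(1\le r\le p). \tag{12}$$

The next lemma is what makes our estimates independent of $N$.

**Lemma 4.** *Let $P$ be a flat distribution of $x$, and let $U\subseteq V$. Suppose that $P(a_I=c)\le\delta^{|I|}$ for all $I\subseteq U$ and $c\in[n]^I$. Given coefficients $|d_\omega|\le1$, put*

$$g(y)=\sum_\omega d_\omega\,\mathbb E_{x\sim P}\chi_\omega(z),$$

*where the sum is over frequencies supported in $U$ with $|\omega|=j$. Then $\|g\|_p\le e\,(pq\sqrt\delta)^j$.*

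*Proof.* For $\omega$ with support $I$, put $f(\omega,c)=\mathbb E_P[\mathbf 1\{a_I=c\}\chi_\omega(u)]$, and let $A=\sum_{\omega,c}f(\omega,c)^2$. As a function of the table, $g$ has degree at most $j$ and Fourier coefficients $d_\omega f(\omega,c)$. By (11), $\|g\|_p\le(pq)^{j/2}\sqrt A$.

To bound $A$, define

$$\Gamma(a,u)=\sum_\omega f(\omega,a_I)\chi_\omega(u),\qquad \sigma(a)^2=\sum_\omega f(\omega,a_I)^2.$$

Then $\mathbb E_P\Gamma=A$ and $\mathbb E_P\sigma^2\le\delta^jA$. For each fixed $a$, apply (11) in the variables $u$. This gives $\|\Gamma/\sigma\|_p\le(pq)^{j/2}$, with the convention $0/0=0$. By Cauchy–Schwarz and (12),

$$A^2\le\mathbb E_P\sigma^2\cdot\mathbb E_P(\Gamma/\sigma)^2\le\delta^jA\cdot e^2(pq)^j.$$

Hence $\sqrt A\le e(pq\delta)^{j/2}$, as required. $\square$

### 4.3 Matrices of low rank

Fix an integer $h$ with $\ell/2+1\le h\le\ell+1$, and set

$$j_0=\ell+2-h,\quad \tau=\frac{\eta}{30}\,q^{-h/j_0},\quad \delta=\Big(\frac{\tau}{pq}\Big)^2,\quad \zeta=(n\delta)^{-h},\quad K=60(pq)^\ell.$$

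Note that $1\le j_0\le h\le p$ and $\zeta\ge m^{-h}\ge e^{-p}$. We write $f\otimes g$ for the matrix with entries $f(x)g(y)$.

**Lemma 5.** *Let $g$ be the density of a flat distribution of tables.*

*(a) If $|f|\le1$, then $|\mathcal L(f\otimes g)|\le K(\mathbb E|f|+\zeta)$.*

*(b) If $0\le f\le1$, then $\mathcal L(f\otimes g)\ge-\eta\,\mathbb Ef-2K\zeta$.*

*Proof.* (a) Suppose first that $0\le f\le1$ and $\mathbb Ef\ge e^{-p}$, so that $f/\mathbb Ef$ is flat. Apply Lemma 4 at each degree, with $U=V$ and with $1$ in place of $\delta$. Together with (12), this gives $|\mathcal L(f\otimes g)|\le2e^2(pq)^\ell\,\mathbb Ef$. For general $f$, apply this estimate to both terms of

$$f/2=(f_+/2+e^{-p})-(f_-/2+e^{-p}).$$

(b) We split $f$ by the density-restoring procedure of [22, 12]. Initially $f'=f$. While $\mathbb Ef'>\zeta$, let $P'$ have density $f'/\mathbb Ef'$. Choose a largest set $S$ for which some value $x_S^*$ has $P'(x_S^*)\ge(\delta/q)^{|S|}$. The empty set qualifies, so a choice exists. Remove from $f'$ the piece $f'\mathbf 1\{x_S=x_S^*\}$.

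The procedure terminates because the support shrinks. By (a), the final remainder contributes at least $-2K\zeta$.

Consider one piece, and let $P$ be its normalized distribution. Its existence implies $\zeta<1$, and hence $n\delta>1$. It has three properties.

- Since $(\delta/q)^{|S|}<(nq)^{-|S|}/\zeta$, we have $|S|\le h-1$.
- The mean of the piece is at least $\zeta(\delta/q)^h\ge m^{-h}$, so $P$ is flat.
- By maximality, $P(x_I)\le(\delta/q)^{|I|}$ for all $I$ disjoint from $S$. Thus Lemma 4 applies with $U=V\setminus S$.

It suffices to show that $\mathbb E_{y\sim g}\mathbb E_{x\sim P}D(z)\ge-\eta$. Expand

$$D(z)=\sum_{\omega\text{ supported in }U}d_\omega(z_S)\chi_\omega(z).$$

We always have $|d_\omega|\le q^{|S|}\le q^h$. If $|\omega|<j_0$, then $|S|+|\omega|\le\ell$, and Fourier inversion on $S$ gives

$$d_\omega(z_S)=q^{|S|}\,\mathbb E_{Z\sim T}[\mathbf 1\{Z_S=z_S\}\chi_\omega(Z)].$$

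For these frequencies, $|d_\omega|\le d_0$. In particular $d_0\ge0$. We can therefore write

$$\mathbb E_{x\sim P}D(z)=d_0(1+W)+q^hW',$$

where $W$ collects the degrees $1\le|\omega|<j_0$ and $W'$ the higher degrees. We set $W=0$ when $d_0=0$.

Since $x_S$ is fixed, the coefficients depend only on the tables at $S$. Condition on those tables and apply Lemma 4, which yields

$$\|W\|_p\le2e\tau,\qquad\|W'\|_p\le2e\tau^{j_0}.$$

Finally, $1+W\ge-|W|^h$. By (12) and the choice of $\tau$,

$$\mathbb E_{y\sim g}\mathbb E_{x\sim P}D(z)\ge-(2e^2q\tau)^h-2e^2q^h\tau^{j_0}\ge-\eta.\qquad\square$$

**Lemma 6.** *If $M'$ has rank at most $\rho$ and entries in $[e^{-p},1]$, then*

$$\mathcal L(M')\ge-2\eta\,\mathbb EM'-(3\rho K/\eta)^{\rho+1}\zeta.$$

*Proof.* Write $M'(x,y)=f(x)g_x(y)$, where $f(x)=\mathbb E_yM'(x,y)$. Each $g_x$ is a flat density. Among these densities, choose a basis $(g_i)$ of their span with maximum volume. By Cramer's rule, $g_x=\sum_ic_i(x)g_i$ with $|c_i(x)|\le1$.

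Put $\gamma=\eta/(\rho K)$. Partition the configurations into at most $(3/\gamma)^\rho$ classes, within each of which every $c_i$ varies by at most $\gamma$. Choose a representative $x_X$ of each class $X$. Then

$$M'=\sum_X(f\mathbf 1_X)\otimes g_{x_X}+\sum_if_i\otimes g_i,\qquad|f_i|\le\gamma f.$$

Apply Lemma 5(b) to the first sum and Lemma 5(a) to the second. The result is at least $-2\eta\,\mathbb EM'-\big(2(3/\gamma)^\rho+\rho\big)K\zeta$, which implies the claim. $\square$

*Proof of Proposition 1:* Sum Lemma 6 over the matrices of Lemma 3. By (10) and $\mathbb EM\le1$, we get $3R(3\rho K/\eta)^{\rho+1}\zeta\ge2\eta$. With a factor of two to spare,

$$R\ge\frac\eta3\,(n\delta)^h\Big(\frac{\eta}{3\rho K}\Big)^{\rho+1}. \tag{13}$$

For (a), take $h=\ell+1$. With $\ell,q,\varepsilon$ fixed, we have $n\delta=\Omega(m/\log^2m)$ and $K=O(\log^\ell m)$, and the claim follows.

For (b), take $h=\lceil\ell/2\rceil+1$. Then $h/j_0\le2$, so $n\delta\ge m\eta^2/(1800p^2q^7)$. Inequality (13) gives

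$$R\ge m^{\ell/2}\big((\ell q/\varepsilon)\log m\big)^{-O(\ell)}.$$

This is at least $m^{\ell/4}$ when $m\ge(\ell q/\varepsilon)^{C_0}$ and $C_0$ is large enough. $\square$

## 5 Semidefinite constraints

Now allow an additional constraint $A_0v\succeq0$ in Definition 1, where $A_0v$ is a symmetric matrix of order $d$, and add $d$ to the size. Several such constraints can be combined into one. This class includes log-determinant relaxations, since $\log\det$ can be expressed through a semidefinite constraint of twice the order and scalar logarithms.

**Theorem 3 (Semidefinite bounds).** *Let $G$, $\alpha$ and $k$ be as in Theorem 1. For all sufficiently large $m$, every bound in this larger class with ratio $\alpha$ has size at least*

$$m^{\lfloor k/3\rfloor+1}/(\log m)^{C_0k}.$$

**Remark:** The characterization of graph classes in Remark (2) after Theorem 1 is therefore unchanged by semidefinite constraints.

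*Proof of Theorem 3:* We adapt the degree reduction of Lee, Raghavendra and Steurer [13], with a different normalization. We may assume $k\ge2$. Take $\ell=k$, $\vartheta$ and $T$ from the proof of Theorem 1, put $r=\lfloor k/3\rfloor$, and suppose that the size is below the stated value.

*Positivity on squares.* By Lemma 2(c), every character is either constant or has mean zero under $T_S$. Any three frequencies of degree at most $r$ are supported in a common set of at most $\ell$ nodes. Hence $\widehat T(\omega+\omega')\ne0$ is an equivalence relation on these frequencies. Within the class of $\omega_0$,

$$\widehat T(\omega+\omega')=\widehat T(\omega+\omega_0)\,\widehat T(\omega'+\omega_0).$$

The matrix $\widehat T(\omega+\omega')$ is thus positive semidefinite, so $\mathbb E[Dg^2]\ge0$ whenever $g$ has degree at most $r$.

*The additional slack term.* In Lemma 3, also shrink the semidefinite cone to its smallest face containing all the $A_0v_x$. The average of these points lies in the relative interior of the face, and the other constraints are polyhedral. Conic duality therefore gives (9) with one more term. The decomposition of $M$ acquires a summand

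$$M_0(x,y)=\operatorname{tr}(P_xQ_y)\in[0,1],\qquad P_x,Q_y\succeq0,$$

with matrices of order at most $d$. We will show that $\mathcal L(M_0)\ge-\eta$ for large $m$. The spare factor in (13) absorbs this loss, so the conclusion of Proposition 1(a) holds and contradicts the assumed size.

*Normalization.* Restrict to the span of the ranges of the $Q_y$, and let $d$ now denote its dimension. Change basis so that the identity maximizes the determinant over $\operatorname{conv}\{Q_y\}$. Then $\operatorname{tr}P_x\le1$, and first-order optimality gives $\operatorname{tr}Q_y\le d$.

Put $A=\mathbb EP_x+I/d$. Replace $P_x$ by $A^{-1/2}P_xA^{-1/2}$ and $Q_y$ by $A^{1/2}Q_yA^{1/2}$. We obtain

$$\mathbb EP_x\preceq I,\qquad P_x\preceq dI,\qquad\operatorname{tr}Q_y\le2.$$

Let $K_0=\max|D|$, which does not depend on $m$. Define $F(y)=\mathbb E_x[D(z)P_x]$ and $U(y)=I-F(y)/K_0\succeq0$. Then

$$\mathcal L(M_0)=\mathbb E\operatorname{tr}(F(y)Q_y)\ge-2K_0\big(\mathbb E\max(1,\|U\|_{\rm op})-1\big). \tag{14}$$

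*A moment estimate.* Let $j=\lceil\log^2m\rceil$ and $Z=U^j$. The entries of $Z$ have degree at most $\ell j$ in the table. For fixed $x$, write $Z=Z^{\rm lo}+Z^{\rm hi}$, where $Z^{\rm lo}$ consists of the Fourier terms involving at most $r$ of the entries $y_s(a_s)$. Conditioning on all other entries and using positivity on squares gives

$$\mathbb E\big[D(z)\|P_x^{1/2}Z^{\rm lo}\|_F^2\big]\ge0.$$

Let $\|\cdot\|$ denote the root mean square Frobenius norm over $(x,y)$. By orthogonality, both $\|P_x^{1/2}Z^{\rm lo}\|$ and $\|P_x^{1/2}Z^{\rm hi}\|$ are at most $\|P_x^{1/2}Z\|\le\|Z\|$. A given Fourier term belongs to $Z^{\rm hi}$ with probability at most $(\ell j/n)^{r+1}$ over $x$. Hence

$$\|P_x^{1/2}Z^{\rm hi}\|\le\gamma\|Z\|,\qquad\gamma^2\triangleq d(\ell j/n)^{r+1}.$$

The assumed size and $C_0k>2(r+1)$ imply $\gamma\to0$. Expanding the square, we find

$$\mathbb E\operatorname{tr}(FZ^2)=\mathbb E\big[D(z)\|P_x^{1/2}Z\|_F^2\big]\ge-3K_0\gamma\|Z\|^2.$$

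Equivalently, $\mathbb E\operatorname{tr}U^{2j+1}\le(1+3\gamma)\,\mathbb E\operatorname{tr}U^{2j}$. Jensen's inequality for a uniformly chosen eigenvalue now gives $\mathbb E\operatorname{tr}U^{2j}\le d(1+3\gamma)^{2j}$. Consequently,

$$\mathbb E\max(1,\|U\|_{\rm op})\le(1+d)^{1/2j}(1+3\gamma)\longrightarrow1.$$

By (14), $\mathcal L(M_0)\ge-\eta$ for large $m$. $\square$

## 6 Conclusions

We have determined, up to logarithmic factors in the number of states, the smallest size of a convex bound with a prescribed ratio on any graph. The answer is given by the edge appearance probabilities of hypertrees, and it is attained by the construction of [1]. Semidefinite constraints do not enlarge the family of graph classes that admit accurate bounds of polynomial size.

These results concern the worst case over potentials, so other bounds can be tighter on particular models. They also concern convex programs rather than general algorithms. On a triangle, for instance, fast matrix multiplication evaluates the partition function with an exponent below three, which Theorem 1 rules out for convex bounds.

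Two questions remain open. The first is the exact exponent for semidefinite programs. The second is whether Theorem 2 holds with a number of states independent of $k$, and in particular for binary variables.
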